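# What the Extreme Value Condition Forces on a Production Frontier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme value methods for production frontiers assume a Pareto-type tail for the feasible outputs and leave the inputs behind those outputs unmodeled. We show that this assumption, imposed on a set of input levels, determines the joint local law of inputs and outputs. In particular, the production and cost frontiers have the same extreme value index at almost every point where both indices exist and marginal products are positive. We then build a quasi-posterior that uses the inputs and gives valid intervals for the frontier and its gradient. With a data-driven number of firms, its median converges faster than the free-disposal hull estimator at all but a vanishing fraction of input levels. No second-order condition is needed.

## 1 Introduction

A production frontier gives the largest output $\psi(x)$ obtainable from an input vector $x\in\mathbb R_+^p$. Under free disposability, it is the right endpoint of the law of the output $Y$ given $X\le x$ (Cazals, Florens, and Simar, 2002). Its estimation can therefore be treated as a univariate extreme value (EV) problem.

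Liu, Yang, and Zhang (2017), hereafter LYZ, take this route. They assume that this conditional law is in a Weibull domain of attraction, and they combine a fixed number of its extreme quantiles in a quasi-posterior. They treat the cost frontier in the same way. Their supplement observes that the production and cost indices coincide in all fifteen of their simulation designs.

We ask whether this coincidence is forced and, more generally, what a tail condition on outputs says about inputs. At a single $x$ the two indices are unrelated, because they describe disjoint groups of firms. The answer changes when the condition holds on a set of input levels, as it must whenever the method is used to draw a curve.

- The output condition alone implies that the rescaled sample converges to an explicit Poisson process on a half-space. The convergence is in Lebesgue measure over $x$. It also implies that the EV index satisfies $\xi(x)\ge-1/p$ almost everywhere.
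- If the cost condition also holds, then outside a $\sigma$-porous set the two indices agree and the convergence holds pointwise. Without the cost condition, pointwise convergence can fail almost everywhere.
- The inputs of the best firms can therefore be used for inference without being modeled. This gives an estimator whose error is of smaller order than those of the free-disposal hull (FDH) and LYZ estimators at most input levels. At a prescribed input level, no estimator can always achieve this.

The closest result is Corollary 2.2 of Daouia, Florens, and Simar (2010). They recover the boundary behavior of the joint density from an exact power tail. They assume that its coefficient and exponent are differentiable in $x$, and that the exponent exceeds $p$. Park, Simar, and Weiner (2000) and Hwang, Park, and Ryu (2002) start from assumptions on the density. We assume no density, allow arbitrary slowly varying factors, and impose no continuity of the tail in $x$. Known improvements on the FDH rate use a second-order tail condition (Hall, 1982; Daouia, Florens, and Simar, 2010) or additional smoothness or shape restrictions (for example Hall, Park, and Stern, 1998; Jirak, Meister, and Reiß, 2014).

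Several ideas come from elsewhere. That local limits are translation invariant at typical points is a principle of Preiss (1987) and Falconer (2002); see also Shen, Stoev, and Hsing (2020). Here only a limit along one ray is assumed, and the existence of the full local limit has to be proved. Porous exceptional sets go back to Dolzhenko (1967). Our inference follows the fixed-$k$ approach of Müller and Wang (2017) and LYZ, and its calibration uses the invariance argument of Pitman (1939). Chernozhukov and Hong (2004) study posteriors in parametric boundary models. Our choice of $k$ adapts the method of Lepski (1990).

Section 2 states the assumptions, and Section 3 derives the local structure. Section 4 develops the inference, Section 5 evaluates the rates in the LYZ designs, and Section 6 concludes. Proofs are in the Appendix.

Inequalities between vectors are coordinatewise, and $\mathbf 1$ is a vector of ones. We write $|A|$ for Lebesgue measure and $\rightsquigarrow$ for weak convergence. The variables $\Gamma_1<\Gamma_2<\cdots$ are the arrival times of a unit-rate Poisson process. We set $s_+^a=0$ for $s\le0$.

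## 2 Setup

Let $H(x,y)=\mathbb P(X\le x,\,Y\ge y)$. With $\sup\emptyset=0$, define the frontier and the quantile frontiers by
$$\psi(x)=\sup\{y\ge0:H(x,y)>0\},\qquad Q_\varepsilon(x)=\sup\{y\ge0:H(x,y)\ge\varepsilon\}.$$
Both are nondecreasing in $x$.

**Assumption 1.** The pairs $(X_i,Y_i)\in\mathbb R_+^p\times\mathbb R_+$, $i\le n$, are i.i.d., and $\psi$ is finite.

**Assumption 2.** The set $S\subset(0,\infty)^p$ is bounded and measurable. At each $x\in S$, $\psi$ is differentiable and its gradient $g(x)$ has positive coordinates.

Monotone functions are differentiable almost everywhere (Chabrillac and Crouzeix, 1987). Up to a null set, Assumption 2 thus only restricts attention to points with positive marginal products.

**Assumption 3.** For each $x\in S$, the function $G_x(t)=H(x,\psi(x)-t)$ is regularly varying at zero with index $\alpha(x)=-1/\xi(x)>0$. That is, $G_x(\lambda t)/G_x(t)\to\lambda^{\alpha(x)}$ as $t\downarrow0$, for all $\lambda>0$.

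This is the domain of attraction condition of LYZ. No uniformity in $x$ is required. Put $a_n(x)=\psi(x)-Q_{1/n}(x)$, which is the order of the errors of the FDH and LYZ estimators. Inverting $G_x$ gives $a_n\to0$ and, for $\lambda,K>0$,
$$nG_x(\lambda a_n)\to\lambda^\alpha,\qquad \frac{\psi(x)-Q_{K/n}(x)}{a_n}\to K^{1/\alpha}.\tag{2.1}$$
We drop the argument $x$ when it is fixed.

**Assumption 4.** For each $x\in S$, the function $\tilde G_x(t)=H((1+t)x,\psi(x))$ is regularly varying at zero with some index $\tilde\alpha(x)>0$.

For $p=1$, this is the condition that LYZ use for the cost frontier at output level $\psi(x)$. For $p>1$, it is the same condition for radial input efficiency. We use it only where stated.

## 3 Asymptotic Properties

For $z=(u,v)\in\mathbb R^p\times\mathbb R$, let
$$h_{n,x}(z)=nH\big(x+a_n(x)u,\ \psi(x)-a_n(x)v\big),\qquad D_x(z)=g(x)\cdot u+v.$$
Thus $D_x$ is the depth below the tangent plane. We call $x$ *regular* along a sequence of sample sizes if, along that sequence,
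$$h_{n,x}(z)\to D_x(z)_+^{\alpha(x)}\quad\text{for all }z\in\mathbb R^{p+1}.\tag{3.1}$$
Assumption 3 gives (3.1) only on the line $u=0$.

**Theorem 3.1.** *Let Assumptions 1–3 hold. For each $z$, the convergence in (3.1) holds in Lebesgue measure over $x\in S$. Every sequence of sample sizes has a subsequence along which almost every $x\in S$ is regular. Moreover, $\xi(x)\ge-1/p$ for almost every $x\in S$.*

A set $E$ is *porous at $x$* if there are $c>0$ and points $y_i\to x$, $y_i\ne x$, with $\operatorname{dist}(y_i,E)\ge c|y_i-x|$. A set is *$\sigma$-porous* if it is a countable union of sets that are porous at each of their points. Such sets are Lebesgue null, by the density theorem, and of first category.

**Theorem 3.2.** *Let Assumptions 1–4 hold. There is a $\sigma$-porous set $N$ such that every $x\in S\setminus N$ is regular along the full sequence and satisfies $\tilde\alpha(x)=\alpha(x)\ge p$.*

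We make three remarks. First, the bound $\alpha\ge p$ is attained when all firms lie on a smooth frontier and $X$ has a positive continuous density. Second, exceptional points exist. Take the density on $\{0\le y\le x\le2\}$ proportional to $1$ for $x\le1$ and to $x-y$ for $x>1$. Then $\alpha(1)=2$ and $\tilde\alpha(1)=3$. Third, regularity along the full sequence implies
$$H(x+tu,\psi(x)-tv)/G_x(t)\to D_x(u,v)_+^{\alpha}\qquad(t\downarrow0).\tag{3.2}$$
Indeed, $n=\lfloor1/G_x(t)\rfloor$ gives $a_n/t\to1$, and (3.1) is locally uniform by monotonicity. Thus every directional efficiency measure has the same index.

The next result shows that Theorem 3.1 cannot be strengthened to convergence almost everywhere.

**Proposition 3.1.** *There is a density with $p=1$ and $\psi(x)=x$ on $S=(0,1)$ for which Assumption 3 holds with $\alpha=2$, uniformly in $x$, but at almost every $x$ the function $\tilde G_x$ is not regularly varying and $x$ is not regular along the full sequence.*

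We now translate regularity into a statement about the best firms. Fix $k\ge p+1$. Among the firms with $X_i\le x$, let $Y_{(1)}\ge\cdots\ge Y_{(k+1)}$ be the largest outputs and $X_{(i)}$ the corresponding inputs. For $i\le k$, put
$$V_i=\big(Y_{(i)}-Y_{(k+1)},\ x-X_{(i)}\big),$$
with coordinates indexed by $j=0,\dots,p$. Define the unobserved scales and the normalized data by
$$s_0=\psi(x)-Y_{(k+1)},\qquad s_j=s_0/g_j\ \ (j\ge1),\qquad W_{ij}=V_{ij}/s_j.$$
On the cost side, let $C_{(1)}\le C_{(2)}\le\cdots$ be the values of $\max_jX_{ij}/x_j-1$ among the firms with $Y_i\ge\psi(x)$.

**Corollary 3.1.** *Let Assumptions 1–3 hold and suppose $\nu=\alpha(x)-p>0$. Along any sequence on which $x$ is regular, the following three objects converge jointly to independent limits.*

1. *The scale $s_0/a_n$ converges to $\Gamma_{k+1}^{1/\alpha}$.*
2. *The unordered sample $W=(W_i)_{i\le k}$ converges to $k$ i.i.d. draws from the Dirichlet density proportional to $(1-\mathbf 1\cdot w)_+^{\nu-1}$ on $(0,\infty)^{p+1}$.*
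3. *The vector $\big((g\cdot x)C_{(i)}/a_n\big)_{i\le k}$ converges to a copy of $(\Gamma_i^{1/\alpha})_{i\le k}$.*

Up to scale, the production and cost analyses of one frontier point are thus asymptotically independent replications of each other.

## 4 Inference

**Assumption 5.** For each $x\in S$, $\xi(x)>-1/p$ and $\hat\xi(x)\to\xi(x)$ in probability. The estimator is jointly measurable in $x$ and the data.

By Theorem 3.1, the inequality excludes, up to a null set, only the boundary value $-1/p$. The Pickands estimator is consistent under Assumption 3 for any intermediate sequence (Daouia, Florens, and Simar, 2010, Theorem 2.3(i)).

By Corollary 3.1, the $V_i$ behave like a sample from a scale family with parameters $\theta_j=1/s_j$. Put $\hat\nu=-1/\hat\xi-p$. The prior $\prod_jd\theta_j/\theta_j$ gives the quasi-posterior
$$\pi(\theta\mid V,\hat\nu)\ \propto\ \prod_{j=0}^p\theta_j^{k-1}\prod_{i=1}^k(1-\theta\cdot V_i)_+^{\hat\nu-1},\qquad\theta\in(0,\infty)^{p+1}.\tag{4.1}$$
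A draw $\theta$ gives the frontier value $Y_{(k+1)}+1/\theta_0$ and the marginal products $\theta_j/\theta_0$. Let $\Pi_{k,x}$ be the law of the frontier value and $\hat\psi_k(x;\tau)$ its $\tau$-quantile. Let $\hat g_{jk}(x;\tau)$ be the $\tau$-quantile of $\theta_j/\theta_0$. When (4.1) is undefined, we use a point mass at zero for these laws.

**Theorem 4.1.** *Let Assumptions 1–3 and 5 hold, and fix $k\ge p+1$ and $\tau\in(0,1)$. Along any sequence on which $x$ is regular, $(\hat\psi_k(x;\tau)-\psi(x))/a_n$ has a weak limit $Z_k(\tau)$, and*
$$\mathbb P\big(\psi(x)\le\hat\psi_k(x;\tau)\big)\to\tau,\qquad\mathbb P\big(g_j(x)\le\hat g_{jk}(x;\tau)\big)\to\tau.$$
*In particular, these probabilities converge to $\tau$ in measure on $S$. Under Assumption 4, they converge at every $x\in S\setminus N$.*

We next measure what the inputs contribute.

**Theorem 4.2.** *Fix $\alpha>p$ and let $k\to\infty$.*

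1. *For every $\tau\in(0,1)$, $Z_k(\tau)=O_p\big(k^{1/\alpha-1/\min(\nu,2)}\big)=o_p(1)$.*
2. *Let $T_k$ be any measurable location-scale equivariant function of $k+1$ ordered outputs, possibly depending on $\alpha$. Let $b_k$ equal $1$ for $\alpha<2$, $(\log k)^{-1/2}$ for $\alpha=2$, and $k^{1/\alpha-1/2}$ for $\alpha>2$. If $\delta_k=o(b_k)$, then*
$$\mathbb P\big(|T_k(-\Gamma_1^{1/\alpha},\dots,-\Gamma_{k+1}^{1/\alpha})|\le\delta_k\big)\to0.$$

Part 2 covers the limit of the LYZ estimator for every choice of quantiles among the top $k+1$. Its rates are classical (Woodroofe, 1972; Hall, 1982; Smith, 1985), and we include it for comparison. When $\nu<2$, the inputs of the same firms reduce the error by a power of $k$.

Part 1 suggests letting $k$ grow with $n$. The assumptions give no rate in (3.1), so the growth must be learned from the data. Let $\hat\psi_k(x)=\hat\psi_k(x;1/2)$. Let $\hat a(x)=Y_{(1)}-Y_{(2)}$, replaced by $1$ if it is zero or undefined. For $p+1\le k\le n$, put
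$$d(f,f')=\int_S\Big(1\wedge\frac{|f(x)-f'(x)|}{\hat a(x)}\Big)dx,\qquad \hat R_k=\frac1k+\int_S\!\int\Big(1\wedge\frac{|\hat\psi_k(x)-y|}{\hat a(x)}\Big)\Pi_{k,x}(dy)\,dx.$$
Call $k$ *acceptable* if $d(\hat\psi_j,\hat\psi_k)\le\hat R_j+\hat R_k$ for all $p+1\le j\le k$. The value $p+1$ is always acceptable. Let $\hat k$ minimize $\hat R_k$ over the acceptable values.

**Theorem 4.3.** *Under Assumptions 1–3 and 5, for every $\varepsilon>0$,*
$$\int_S\mathbb P\big(|\hat\psi_{\hat k}(x)-\psi(x)|>\varepsilon a_n(x)\big)\,dx\to0.$$

By contrast, the FDH and LYZ errors divided by $a_n(x)$ have nondegenerate limits at every $x\in S$.

Theorem 4.3 holds for each distribution but is not uniform over distributions. It is therefore consistent with the minimax bounds of Korostelev, Simar, and Tsybakov (1995). Brown, Low, and Zhao (1997) study this type of phenomenon in nonparametric regression. The integral over $S$ cannot be replaced by evaluation at a given point.

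**Proposition 4.1.** *Let $\mathcal P$ consist of the uniform laws on $\{0\le x\le1,\ 0\le y\le\psi(x)\}$ with $\psi\in C^1[0,1]$, $\psi>0$, and $\psi'>0$. These laws satisfy Assumptions 1–4 on $(0,1)$, with $\alpha=2$ and $a_n\asymp n^{-1/2}$. No sequence of estimators $T_n$ satisfies $T_n-\psi(1/2)=o_p(n^{-1/2})$ under every law in $\mathcal P$.*

## 5 Rates in the Simulation Designs of LYZ

The fifteen designs have $p=1$ and three values of $\xi$. The table gives the limiting error from Theorem 4.2, in units of $a_n$.

| Efficiency distribution | $\xi$ | Outputs only (lower bound) | Quasi-posterior (4.1) (upper bound) |
|---|---|---|---|
| Beta$(3/2,1/2)$ | $-2/3$ | $1$ | $k^{-4/3}$ |
| Uniform, exponential, truncated normal | $-1/2$ | $(\log k)^{-1/2}$ | $k^{-1/2}$ |
| Beta$(1/2,3/2)$ | $-2/5$ | $k^{-1/10}$ | $k^{-4/15}$ |

These are theoretical orders. We have not run a Monte Carlo study.

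## 6 Conclusion

A tail condition on the feasible outputs, held over a range of inputs, fixes the local law of the whole sample. This explains the agreement of the production and cost indices and permits a faster estimator. Unlike the LYZ procedure, (4.1) uses the very best firms and is not robust to outliers. Our coverage result concerns fixed $k$ and not $\hat k$. We do not know whether the faster rate can be obtained at almost every $x$ under Assumption 4.

# Appendix

## A Three Lemmas

Assumptions 1–3 are in force in this section. The first lemma transfers regular variation from a typical point to points that approach it.

**Lemma A.1.** *There is a $\sigma$-porous set $N$ with the following property. For $x\in S\setminus N$, $u\in\mathbb R^p$, and positive $t_n\to0$, there are $x_n\in S$ such that*
$$\frac{x_n-x}{t_n}\to u,\qquad\frac{G_{x_n}(\lambda t_n)}{G_{x_n}(t_n)}\to\lambda^{\alpha(x)}\quad\text{for all }\lambda>0.$$
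*Under Assumption 4, the same holds for $(\tilde G,\tilde\alpha)$.*

*Proof.* For integers $j,m\ge1$ and rational $a$, let $E_{j,m,a}$ be the set of $x\in S$ with
$$\Big|\log\frac{G_x(\lambda t)}{G_x(t)}-a\log\lambda\Big|\le\frac1j\quad\text{for all }\lambda\in[1/j,j],\ t\le1/m.$$
By monotonicity, the convergence in Assumption 3 is locally uniform in $\lambda$. Hence, for each $j$, these sets cover $S$. Let $N$ be the union, over all $(j,m,a)$, of the points of $E_{j,m,a}$ at which that set is porous. Then $N$ is $\sigma$-porous.

For $x\in S\setminus N$, choose $E_j=E_{j,m_j,a_j}$ containing $x$. Letting $t\downarrow0$ in the inequality for $x$ gives $|\alpha(x)-a_j|\log j\le1/j$. Therefore every $x'\in E_j$ satisfies the displayed inequality with $\alpha(x)$ in place of $a$ and $2/j$ in place of $1/j$. Since $E_j$ is not porous at $x$, we have $\operatorname{dist}(x+t_nu,E_j)=o(t_n)$ for each $j$. Choose $x_n\in E_{j(n)}$ with $j(n)\to\infty$ slowly enough. The proof for $\tilde G$ is identical, and we take the union of the two exceptional sets. ∎

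The second lemma is the Hardy–Littlewood inequality for the quantile frontiers. Put
$$\Lambda_\varepsilon(x)=\sup_{0<r\le1}\frac{Q_\varepsilon(x+r\mathbf 1)-Q_\varepsilon(x-r\mathbf 1)}{r}.$$
Monotonicity gives $|Q_\varepsilon(x')-Q_\varepsilon(x)|\le\Lambda_\varepsilon(x)|x'-x|_\infty$ whenever $|x'-x|_\infty\le1$.

**Lemma A.2.** *There is a constant $C$ such that $|\{x\in S:\Lambda_\varepsilon(x)>M\}|\le C/M$ for all $\varepsilon,M>0$.*

*Proof.* The supremum can be restricted to rational $r$, so it is measurable. All the values of $Q_\varepsilon$ involved lie in $[0,B]$, where $B=\sup_{x\in S}\psi(x+\mathbf 1)<\infty$.

Fix a line $\{b+s\mathbf 1:s\in\mathbb R\}$. Each parameter $s$ of a point in the set is the center of a closed interval, of some radius $r\le1$, over which $Q_\varepsilon$ increases by more than $Mr$. By the Vitali covering lemma, there are disjoint such intervals whose fivefold dilations cover all these $s$. Their radii sum to at most $B/M$. The parameters therefore have measure at most $10B/M$. Apply Fubini's theorem and the boundedness of $S$. ∎

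**Lemma A.3.** *If $x$ is regular along some sequence, then $\alpha(x)\ge p$.*

*Proof.* The function $h_{n,x}$ is the distribution function of a measure. In the coordinates $w=(g_1u_1,\dots,g_pu_p,v)$, the mass of the lower orthant at $w$ tends to $(\mathbf 1\cdot w)_+^\alpha$.

Fix an integer $J$. Consider the $J^p$ orthants at the points $J^{-1}(m_1,\dots,m_p,1-\sum_jm_j)$, where $m_j\in\{1,\dots,J\}$. Each has limiting mass $J^{-\alpha}$. The intersection of two of them is an orthant whose apex has coordinate sum at most zero, so its mass tends to zero. All of them lie in the orthant at $(1,\dots,1,0)$. Hence $J^{p-\alpha}\le p^\alpha$ for every $J$. ∎

## B Proof of Theorem 3.1

Fix $z=(u,v)$ and $\delta,M,K>0$. Define
$$B_n=\{x\in S:|h_{n,x}(z)-D_x(z)_+^{\alpha(x)}|>\delta\},\qquad F_n=\{x\in S:\Lambda_{K/n}(x)\le M\}.$$

**Step 1.** Let $x\in S\setminus N$ belong to $F_n$ for infinitely many $n$, and take limits along those $n$. Put
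$$\kappa=K^{1/\alpha},\qquad\rho=(M+|g|_1)(|u|_\infty+1)+1,$$
and suppose that $\kappa>\rho$.

Take $z'=(u',v')$ with $|u'-u|_\infty\le1$ and $s=D(z')>0$. Let $x_n$ be given by Lemma A.1 for $u'$ and $t_n=a_n(x)$. Differentiability at $x$ and membership in $F_n$ give
$$\psi(x_n)=\psi(x)+a_n\,g\cdot u'+o(a_n),\qquad|Q_{K/n}(x_n)-Q_{K/n}(x)|\le M|x_n-x|_\infty.$$
By (2.1), the ratio $(\psi(x_n)-Q_{K/n}(x_n))/a_n$ eventually lies in $(\kappa-\rho,\kappa+\rho)$. Hence
$$G_{x_n}((\kappa-\rho)a_n)<K/n\le G_{x_n}((\kappa+\rho)a_n).$$
By Lemma A.1, all limit points of $nG_{x_n}(sa_n)$ then lie in $s^\alpha I$, where
$$I=\big[(1+\rho/\kappa)^{-\alpha},\ (1-\rho/\kappa)^{-\alpha}\big].$$
Moreover, $nG_{x_n}(sa_n)=h_{n,x}(z_n)$ for points $z_n\to(u',s-g\cdot u')=z'$.

If $D(z)>0$, apply this with $z'=z\pm\eta\mathbf 1$. If $D(z)\le0$, apply it with $z'=(u,v-D(z))+\eta\mathbf 1$. Since $h_{n,x}$ is nonnegative and nondecreasing, letting $\eta\downarrow0$ shows that all limit points of $h_{n,x}(z)$ lie in $D(z)_+^\alpha I$.

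**Step 2.** The interval $I$ shrinks to $\{1\}$ as $K\to\infty$. Thus there is a finite measurable function $K_0(x)$, depending only on $(\alpha(x),g(x),z,\delta,M)$, with the following property: if $x\notin N$ and $K\ge K_0(x)$, then $x$ lies in only finitely many of the sets $B_n\cap F_n$. The reverse Fatou lemma and Lemma A.2 give
$$\limsup_n|B_n|\le C/M+|\{x\in S:K_0(x)>K\}|.$$
Let $K\to\infty$ and then $M\to\infty$. This proves convergence in measure.

A diagonal argument gives a subsequence along which (3.1) holds almost everywhere for all rational $z$. Monotonicity and continuity of the limit extend it to all $z$. Lemma A.3 gives the last claim. ∎

## C Proof of Theorem 3.2

Fix $x\in S\setminus N$, and write $h_n=h_{n,x}$ and $U=\{D>0\}$. Put
$$e_1=(0,1),\qquad e_2=(x,0)/(g\cdot x),\qquad\alpha_1=\alpha(x),\qquad\alpha_2=\tilde\alpha(x).$$
Then $D(e_i)=1$, and $e=e_1+e_2$ has strictly positive coordinates.

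**Step 1: two directions.** Let $z\in U$, $\lambda>0$, and $i\in\{1,2\}$. We claim that there are $z_n\to z$ and $z_n'\to z+\lambda e_i$ with
$$h_n(z_n')/h_n(z_n)\to(1+\lambda/D(z))^{\alpha_i}.\tag{C.1}$$
Write $z=(u,-g\cdot u)+D(z)e_i$, and take $x_n$ from Lemma A.1 for this $u$ and $t_n=a_n$. For $s>0$, consider $nG_{x_n}(sa_n)$ if $i=1$, and $n\tilde G_{x_n}(sa_n/(g\cdot x))$ if $i=2$. By differentiability at $x$, this is the value of $h_n$ at a point converging to $(u,-g\cdot u)+se_i$. Taking $s=D(z)$ and $s=D(z)+\lambda$ proves (C.1).

**Step 2: compactness.** For $z,z'\in U$, let $R(z,z')=\limsup_nh_n(z')/h_n(z)$. Suppose that $z'<z+\lambda e_i$ strictly in every coordinate. Apply (C.1) at $z-\eta\mathbf 1$, use monotonicity, and let $\eta\downarrow0$. This gives $R(z,z')\le(1+\lambda/D(z))^{\alpha_i}$.

If $z'<z+\lambda e$, apply this bound twice, through the intermediate point $z+\lambda e_1-\eta\mathbf 1$ with $\eta$ small. We obtain
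$$R(z,z')\le(1+\lambda/D(z))^{\alpha_1+\alpha_2}.\tag{C.2}$$
Any $z,z'\in U$ satisfy $z'<z+\lambda e$ for some $\lambda$, and $h_n(e_1)\to1$. Hence $h_n(z)$ is eventually bounded above and away from zero for each $z\in U$.

Take any subsequence along which $h_n$ converges at the rational points of $U$. By (C.2), the logarithm of the limit is locally Lipschitz on those points. The limit therefore extends to a positive, continuous, nondecreasing function $h$ on $U$. By monotonicity, $h_n(z_n)\to h(z)$ whenever $z_n\to z\in U$.

**Step 3: identification.** By (C.1), $h/D^{\alpha_i}$ is constant in direction $e_i$. Start at a point $z$ with $D(z)=1$ and move to $z+e_1+e_2$ in the two possible orders. This gives
$$2^{\alpha_1}(3/2)^{\alpha_2}=2^{\alpha_2}(3/2)^{\alpha_1},$$
so $\alpha_1=\alpha_2=\alpha$. Consequently $c=h/D^\alpha$ is constant in direction $e$.

Given $z,z'\in U$, choose $M_0>0$ with $z'\le z+M_0e$. For every $M>0$, monotonicity gives
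$$c(z')\,(D(z')+2M)^\alpha\le c(z)\,(D(z)+2M+2M_0)^\alpha.$$
Letting $M\to\infty$ yields $c(z')\le c(z)$. By symmetry $c$ is constant, and $c(e_1)=1$.

Every subsequential limit is thus $D^\alpha$ on $U$. Off $U$, monotonicity gives $h_n\to0$. Lemma A.3 completes the proof. ∎

## D Proof of Proposition 3.1

For $j\ge100$, put $\ell_j=((j-1)!)^{-2}$ and $t_j=\ell_j/j$. Let $\sigma_j$ be the $\ell_j$-periodic function that rises linearly from $0$ to $1$ on $[0,t_j]$ and returns linearly to $0$ on $[t_j,\ell_j]$. Define
$$\chi_j(t)=\Big(1-\frac{2|\log(t/t_j)|}{\log j}\Big)_+,\qquad\phi(x,t)=\sum_{j\ge100}\chi_j(t)\sigma_j(x).$$
The supports $[\ell_jj^{-3/2},\ell_jj^{-1/2}]$ of the $\chi_j$ are disjoint, so $0\le\phi\le1$. On the $j$th support, $t\,\partial_x\phi\ge-2/\sqrt j$ and $|t\,\partial_t\phi|\le2/\log j$ almost everywhere.

On $\{0<y<x<1\}$, with $t=x-y$, the function
$$f(x,y)=c\,\frac{\partial}{\partial x}\Big[(x-y)e^{\phi(x,x-y)}\Big]=c\,e^\phi(1+t\,\partial_x\phi+t\,\partial_t\phi)$$
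is therefore positive and integrable. Choose $c$ to make it a density. Since $t\,\partial_t\phi\to0$ uniformly as $t\downarrow0$,
$$H(x,x-t)=c\int_0^tse^{\phi(x,s)}ds=\tfrac c2\,t^2e^{\phi(x,t)}(1+o(1)),\tag{D.1}$$
uniformly over $t\le x<1$. This gives Assumption 3 with $\alpha=2$, uniformly over the points $x$ whose windows lie in the support.

Let $A_j=\{x\in(0,1):x\bmod\ell_j\in[\ell_j-2t_j,\ell_j-t_j)\}$. Then $|A_j|=1/j$. These events are independent under Lebesgue measure, because $t_j$ is an integer multiple of $\ell_{j+1}$. By the second Borel–Cantelli lemma, almost every $x$ lies in infinitely many $A_j$.

Along such $j$, we have $\phi(x+t_j,t_j)\to0$ and $\phi(x+3t_j,3t_j)\to1$. Hence, by (D.1),
$$H(x+3t_j,x)/H(x+t_j,x)\to9\exp(1).$$
Since $H(x+t,x)\asymp t^2$, regular variation of $\tilde G_x$ would force the limit $9$. So would (3.2). ∎

## E Proof of Corollary 3.1

Let $\mu_n$ be $n$ times the law of $((X-x)/a_n,(\psi(x)-Y)/a_n)$. Its distribution function is $h_{n,x}$. By the Dirichlet integral, $D_+^\alpha$ is the distribution function of
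$$\mu(dz)=\frac{\Gamma(\alpha+1)}{\Gamma(\nu)}\Big(\prod_{j=1}^pg_j\Big)D(z)_+^{\nu-1}\,dz.$$
On any lower orthant, both the distribution functions and the total masses converge. Hence $\mu_n\to\mu$ weakly there, and the rescaled sample in the orthant converges to a Poisson process with intensity $\mu$.

Use the orthant at $(0,M)$ and let $M\to\infty$. The ordered $v$-coordinates of the limit are distributed as $\Gamma_i^{1/\alpha}$. Given that the $(k+1)$th equals $s$, the first $k$ points form an i.i.d. sample from $\mu$ restricted to $\{u\le0,v<s\}$ and normalized. In the coordinates $w_0=1-v/s$ and $w_j=-g_ju_j/s$, we have $D=s(1-\mathbf 1\cdot w)$. This is the stated Dirichlet law, and it does not depend on $s$.

The cost statistics are read from the orthant at $(Mx,0)$, which has $\mu$-mass $(M\,g\cdot x)^\alpha$. The two orthants intersect in the orthant at the origin, which is null. Their limits are therefore independent. ∎

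## F Proof of Theorem 4.1

Put $r_j=s_j\theta_j$. Under (4.1), $r$ has density $\pi(\cdot\mid W,\hat\nu)$. The frontier draw is $\psi(x)+s_0(1/r_0-1)$, and the $j$th marginal product draw is $g_jr_j/r_0$.

**Step 1: continuity.** Call $W$ *generic* if its entries are positive, any $p+1$ of the $W_i$ are linearly independent, and no $p+2$ of the hyperplanes $\{r\cdot W_i=1\}$ meet. The generic configurations form an open set of probability one in the limit.

In a neighborhood of a generic $W$ and of $\nu>0$, the supports of $\pi$ lie in one compact set. By compactness, there is $\delta>0$ such that at each $r$ in this set at most $p+1$ of the numbers $|1-r\cdot W_i|$ are below $\delta$. Choose $b>1$ with $b(1-\nu)<1$. Split the support according to which $p+1$ factors are smallest, and use those factors as coordinates. This shows that the $b$th power of the unnormalized density has a bounded integral throughout the neighborhood.

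Uniform integrability and almost everywhere convergence now make $\pi$ continuous in total variation at $(W,\nu)$. The density is positive on the interior of its convex support. Hence the quantiles of $1/r_0$ and $r_j/r_0$ are continuous as well. Corollary 3.1 gives the weak limits.

**Step 2: calibration.** Let $W$ be an i.i.d. Dirichlet sample, and put $A_{ij}=W_{ij}/W_{1j}$. By a change of variables, the conditional density of $W_1$ given $A$ is proportional to
$$\prod_jw_j^{k-1}\prod_i(1-w\cdot A_i)_+^{\nu-1}.$$
Draw $r$ from $\pi(\cdot\mid W,\nu)$ and set $W_{ij}^*=r_jW_{ij}$. Given $W$, the vector $W_1^*$ has exactly this density, and $W^*$ has the same ratios $A$. Therefore
$$W\text{ and }W^*\text{ are conditionally i.i.d. given }A.\tag{F.1}$$

The posterior probability that the frontier is at most $\psi(x)$ equals $\mathbb P(W_{10}^*\ge W_{10}\mid W)$. By (F.1) and the continuity of the conditional law, this is uniform on $(0,1)$. The same argument applied to $W_{1j}/W_{10}$ handles $g_j$. This proves the two coverage limits. The final assertions follow from Theorems 3.1 and 3.2. ∎

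## G Proof of Theorem 4.2

We work with the limit variables, so that $s_0=\Gamma_{k+1}^{1/\alpha}$ and $s_0/k^{1/\alpha}\to1$ in probability.

**Part 1.** Put $\epsilon_k=k^{-1/\min(\nu,2)}$. It suffices to find a statistic $\tilde r$ such that
$$\tilde r(W^*)=\tilde r(W)/r_0,\qquad\tilde r(W)=1+O_p(\epsilon_k).$$
Indeed, (F.1) then gives $r_0=1+O_p(\epsilon_k)$ under the joint law of $(W,r)$. By Markov's inequality, each posterior quantile of $1/r_0-1$ is $O_p(\epsilon_k)$. Multiplying by $s_0$ gives the claim, and the exponent is negative because $\alpha>\nu$.

Let $\bar W$ be the sample mean, so $\bar W=\mathbf 1/(\alpha+1)+O_p(k^{-1/2})$. If $\nu\ge2$, take $\tilde r=1/((\alpha+1)\bar W_0)$.

If $\nu<2$, we use a linear programming estimator of the type studied by Knight (2001). Maximize $b\cdot\bar W$ over $\{b\ge0:b\cdot W_i\le1\text{ for all }i\}$. Let $\tilde r$ be the largest $b_0$ among the maximizers. It has the required equivariance.

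Fix a small $\eta>0$. For small $s$, a Dirichlet draw lies within $\eta$ of the $j$th unit vector and satisfies $1-\mathbf 1\cdot w\le s$ with probability at least $cs^\nu$. So, with probability tending to one, there are sample points $W^{(0)},\dots,W^{(p)}$ within $\eta$ of the respective unit vectors, and they can be chosen with
$$\delta:=\max_j\big(1-\mathbf 1\cdot W^{(j)}\big)=O_p(k^{-1/\nu}).$$
The matrix with rows $W^{(j)}$ is close to the identity. Hence $\bar W=\sum_jc_jW^{(j)}$, where the $c_j$ lie in a fixed compact subset of $(0,\infty)$ with probability tending to one.

For a maximizer $b$, put $y_j=(b-\mathbf 1)\cdot W^{(j)}$. Feasibility of $b$ gives $y_j\le\delta$. Feasibility of $\mathbf 1$ gives $\sum_jc_jy_j\ge0$. Thus $|y_j|\le C\delta$ for all $j$, and $b-\mathbf 1=O_p(k^{-1/\nu})$.

**Part 2.** By equivariance, the variable in question equals $s_0(\zeta_k-1)$, where $\zeta_k$ is a function of $(W_{i0})_{i\le k}$ that is homogeneous of degree one. The $W_{i0}$ are i.i.d. with density $f_1$, where $f_\sigma(w)=\alpha\sigma^{-\alpha}(\sigma-w)_+^{\alpha-1}$ for $w>0$. Splitting the integral at $1-\epsilon$ and using the mean value theorem gives
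$$\int\big(\sqrt{f_{1+\epsilon}}-\sqrt{f_1}\big)^2\le C\Big(\epsilon^\alpha+\epsilon^2\int_\epsilon^1y^{\alpha-3}dy\Big).$$

Put $\eta_k=2\delta_kk^{-1/\alpha}$ and $\sigma_j=1+3j\eta_k$ for $0\le j<J$, with $J$ fixed. By the displayed bound, the $k$-fold products of $f_{\sigma_j}$ and $f_1$ have total variation distance $o(1)$.

The events $\{|\zeta_k/\sigma_j-1|\le\eta_k\}$ are disjoint for large $k$. By homogeneity, each has the same probability under its own $f_{\sigma_j}$. That probability is therefore at most $1/J+o(1)$. Since $J$ is arbitrary, the claim follows. ∎

## H Proof of Theorem 4.3

By Theorem 3.1, it suffices to work along a subsequence on which almost every $x$ is regular.

**Step 1: fixed $k$.** Let $m(W)$ be the posterior median of $1/r_0$, and let $\Delta(W)$ be the gap between the two largest $W_{i0}$. By Appendix F, the integrands of $d(\hat\psi_k,\psi)$ and $\hat R_k-1/k$ converge weakly at each regular $x$ to
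$$L(W)=1\wedge\frac{|m(W)-1|}{\Delta(W)}\qquad\text{and}\qquad\mathbb E\Big[1\wedge\frac{|m(W)-1/r_0|}{\Delta(W)}\,\Big|\,W\Big].$$
We have $m(W^*)=r_0m(W)$ and $\Delta(W^*)=r_0\Delta(W)$. The second limit therefore equals $\mathbb E[L(W^*)\mid W]$. By (F.1), both limits have the same mean $\rho_k(x)$. Also,
$$L(W)=1\wedge\frac{|Z_k(1/2)|}{\Gamma_2^{1/\alpha}-\Gamma_1^{1/\alpha}}.$$
Theorem 4.2 and dominated convergence give $\rho_k:=\int_S\rho_k(x)\,dx\to0$ as $k\to\infty$.

Now take distinct regular points $x$ and $x'$, labeled so that $x\wedge x'\ne x$. Since $g(x)$ is positive and $\psi$ is monotone, $\psi(x\wedge x')<\psi(x)$. For every $M$ and all large $n$, the sets
$$\{X\le x,\ Y\ge\psi(x)-Ma_n(x)\}\quad\text{and}\quad\{X\le x',\ Y\ge\psi(x')-Ma_n(x')\}$$
thus have a null intersection. Their Poisson limits are independent, so the covariance of the integrands at $x$ and $x'$ tends to zero. The integrands are bounded. Dominated convergence for the means and variances of the integrals gives
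$$d(\hat\psi_k,\psi)\to\rho_k,\qquad\hat R_k\to\rho_k+1/k\qquad\text{in probability}.\tag{H.1}$$

**Step 2: the selected $k$.** By (H.1) and the triangle inequality, each fixed $k$ is acceptable with probability tending to one. Hence $\hat R_{\hat k}\to0$ in probability, and $\hat k\ge1/\hat R_{\hat k}\to\infty$. For each fixed $j$, with probability tending to one,
$$d(\hat\psi_{\hat k},\psi)\le\hat R_j+\hat R_{\hat k}+d(\hat\psi_j,\psi)=2\rho_j+1/j+o_p(1).$$
So $d(\hat\psi_{\hat k},\psi)\to0$ in probability. It is bounded, so it also converges in mean.

For $M\ge\varepsilon$, the integral in the theorem is at most
$$\frac M\varepsilon\,\mathbb E\,d(\hat\psi_{\hat k},\psi)+\int_S\mathbb P\big(\hat a(x)>Ma_n(x)\big)\,dx.$$
Since $\hat a/a_n\rightsquigarrow\Gamma_2^{1/\alpha}-\Gamma_1^{1/\alpha}$, letting $n\to\infty$ and then $M\to\infty$ finishes the proof. ∎

## I Proof of Proposition 4.1

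Suppose that such a sequence $T_n$ exists. Let $b$ be a $C^1$ function supported in $[-2,2]$ with $0\le b\le b(0)=1$ and $|b'|\le1$. Put $\psi_0(x)=1+x$ and $n_0=1$. For integers $n_j\ge16^{j+1}n_{j-1}$ to be chosen, define
$$\psi_j(x)=\psi_{j-1}(x)-n_j^{-1/2}\,b\big(4^{-j}n_j^{1/2}(x-1/2)\big).$$
The $j$th perturbation and its derivative are at most $4^{-j}$ in absolute value. Hence $\psi_j\to\psi_\infty$ in $C^1$, and the corresponding laws $P_j$ and $P_\infty$ belong to $\mathcal P$.

Every support has area at least one, and step $j$ removes area at most $4^{j+1}/n_j$. For samples of size $n_j$, the likelihood ratio of $P_j$ to $P_{j-1}$ is therefore at most $\exp(4^{j+1})$, whatever $n_j$ is.

By the assumed property of $T_n$ under $P_{j-1}$, we can choose $n_j$ so large that the event
$$E_j=\{T_{n_j}<\psi_{j-1}(1/2)-n_j^{-1/2}/2\}$$
has $P_{j-1}$-probability at most $\exp(-4^{j+1})/4$. Its $P_j$-probability is then at most $1/4$.

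For samples of size $n_j$, the total variation distance between $P_j$ and $P_\infty$ is at most $n_j\sum_{i>j}4^{i+1}/n_i<1/4$. Also, $\psi_\infty(1/2)\le\psi_{j-1}(1/2)-n_j^{-1/2}$. Under $P_\infty$, we thus have $T_{n_j}-\psi_\infty(1/2)\ge n_j^{-1/2}/2$ with probability at least $1/2$ for every $j$. This is a contradiction. ∎
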